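# On Dykstra's Iterative Fitting Procedure When Cells Vanish

Claude

*Autonomous unpublished manuscript*

**Abstract.** Winkler (1990) asserted that, on a finite set, Dykstra's procedure converges to the I-projection onto an intersection of closed convex sets whenever that projection exists. We show that this is false: with two sets on five points, the iterates can converge to a different distribution. Assuming that the projection exists, we prove convergence under a geometric condition on the vanishing cells, which are positive throughout the iteration but zero in the projection. The condition is automatic when there is at most one such cell, and the counterexample has two. We also prove convergence for any two closed convex sets on at most four points. Finally, adding one scalar maximization to each cycle gives convergence for any finite number of closed convex sets on any finite set.

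*Key words and phrases.* I-projection, Dykstra's algorithm, iterative fitting, boundary solution, counterexample.

## 1. Introduction

This paper disproves the general convergence theorem for Dykstra's (1985) fitting procedure and replaces it by theorems that are sharp in two respects. The procedure seeks the I-projection onto an intersection $E$ of closed convex sets $E_1,\dots,E_t$ of distributions on $X=\{1,\dots,K\}$. Dykstra proved convergence under a condition on the iterates. Winkler (1990, Theorem 2.1) claimed that the condition can be dropped, and the claim has since been quoted as established [see Bhattacharya (2006)].

For linear constraints, zeros in the I-projection are known to do no harm [Csiszár (1975), Tseng and Bertsekas (1991)]. For arbitrary closed convex sets, the strongest proved result we know that assumes nothing about the iterates is that of Bauschke and Lewis (2000, Theorem 3.2). For the I-divergence it requires a strictly positive member of $E$. Related work on Bregman projections includes Censor and Reich (1998), Bregman, Censor and Reich (1999) and Pinto and Pischke (2024).

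Assume that the I-projection onto $E$ exists. Call a cell *vanishing* if every iterate gives it positive mass but the I-projection does not. We prove the following.

1. The procedure converges to the I-projection under a condition on the cones that the sets generate in the vanishing cells (Theorem 2.1). This covers both cases above, and it covers all closed convex sets when at most one cell vanishes.
2. It converges to the I-projection if $K\le3$, or if $K=4$ and $t=2$ (Theorem 2.2).
3. With one scalar maximization added to each cycle, it converges to the I-projection for all $K$ and $t$ (Theorem 2.3).
4. The unmodified procedure can converge to the wrong distribution with $K=5$, $t=2$ and two vanishing cells (Theorem 3.1).

Thus the bound of one vanishing cell is best possible, and for two sets Winkler's assertion holds exactly when $K\le4$. We do not decide it for $K=4$, $t\ge3$.

Operations on vectors are pointwise, and $\langle h,p\rangle=\sum_k h(k)p(k)$. For a distribution $p$ and a nonnegative vector $s$, put $I(p\|s)=\langle\ln(p/s),p\rangle$ if $p\ll s$, omitting cells where $p$ is zero, and $I(p\|s)=\infty$ otherwise. An I-projection of $s$ onto a set minimizes $I(\cdot\|s)$ there with a finite value. For distributions we use the standard bounds $I(p\|q)\ge\frac12\|p-q\|_1^2$ and $I(p\|q)\ge\sum_k(\sqrt p-\sqrt q)^2$. We also need two classical results.

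**Theorem 1.1** [Csiszár (1975)]. *Let $F$ be a closed convex set of distributions with a member $\ll s$. Then $s$ has a unique I-projection onto $F$. A member $p\ll s$ of $F$ is this projection if and only if every $q\in F$ with $q\ll s$ satisfies $q\ll p$ and $\langle\ln(p/s),q-p\rangle\ge0$.*

**Theorem 1.2** [Hoffman (1952)]. *For every real matrix $M$ there is a constant $c$ such that each vector $x$ lies within distance $c\|(Mx)^-\|$ of the cone $\{z:Mz\ge0\}$.*

Section 2 contains the convergence theorems. Section 3 gives the counterexample and identifies the step of Winkler's proof that fails.

## 2. The procedure

Throughout, $E_1,\dots,E_t$ are closed convex sets of distributions, $r$ is a nonnegative vector, and some $q\in E=\bigcap_i E_i$ has $I(q\|r)<\infty$. Write $\pi_i$ and $\pi$ for I-projection onto $E_i$ and $E$.

**Dykstra's algorithm.** Put $p_{1,0}=r$ and $h_{0,i}=0$. In cycle $n\ge1$, for $i=1,\dots,t$, let

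$$
s_{n,i}=p_{n,i-1}e^{-h_{n-1,i}},\qquad p_{n,i}=\pi_i(s_{n,i}),\qquad h_{n,i}=\ln\frac{p_{n,i}}{s_{n,i}}=h_{n-1,i}+\ln\frac{p_{n,i}}{p_{n,i-1}}.\tag{2.1}
$$

Then put $p_{n+1,0}=p_{n,t}$. A cell that receives mass zero keeps mass zero.

By Theorem 1.1 and induction, $\pi(r)\ll p_{n,i}$, so every projection exists. This is Winkler's Lemma 2.1, which is correct. The supports of the iterates decrease and eventually equal a set $S$. By the same induction, $S$ is the largest subset of the support of $r$ that is, for each $i$, the support of a member of $E_i$. It is therefore determined directly by the data.

Let $A$ be the support of $\pi(r)$. Then $B=S\setminus A$ is the set of vanishing cells. Let $E_i^S$ and $E^S$ consist of the members of $E_i$ and $E$ supported in $S$. Members of $E^S$ are zero on $B$.

In this section we restrict all vectors to $S$ and take $n$ so large that the supports have stabilized. Put

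$$
\sigma_{n,i}=\langle h_{n,i},p_{n,i}\rangle=I(p_{n,i}\|s_{n,i}),\qquad D_n=\sum_i\sigma_{n,i},\qquad \varepsilon_n=\sum_i\|p_{n,i}-p_{n,i-1}\|_1 .
$$

From (2.1) and Theorem 1.1,

$$
\sum_i h_{n,i}=\ln(p_{n,t}/r),\tag{2.2}
$$

$$
\langle h_{n,i},q\rangle\ge\sigma_{n,i}\qquad(q\in E_i^S).\tag{2.3}
$$

For $q\in E^S$ it follows that

$$
I(q\|r)-D_n=I(q\|p_{n,t})+\sum_i\bigl(\langle h_{n,i},q\rangle-\sigma_{n,i}\bigr),\tag{2.4}
$$

where every term on the right is nonnegative. The monotonicity argument in the next lemma is due to Dykstra (1985).

**Lemma 2.1.**

(a) *Each $\sigma_{n,i}$ converges, and $D_n\uparrow D\le I(\pi(r)\|r)$. The series $\sum_{n,i}I(p_{n,i}\|p_{n,i-1})$ and $\sum_n\varepsilon_n^2$ converge. Every cluster point of the iterates lies in $E^S$.*

(b) *On $A$, we have $h_{n,i}-h_{n-1,i}=O(\varepsilon_n)$ and $h_{n,i}=O(\sqrt n)$.*

(c) *If $\liminf_n[I(p_{n,t}\|r)-D_n]\le0$, then $p_{n,i}\to\pi(r)$ for every $i$.*

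**Proof.** By (2.1) and (2.3),

$$
\sigma_{n,i}=I(p_{n,i}\|p_{n,i-1})+\langle h_{n-1,i},p_{n,i}\rangle\ge I(p_{n,i}\|p_{n,i-1})+\sigma_{n-1,i}.\tag{2.5}
$$

By (2.4), $D_n\le I(\pi(r)\|r)$. The convergence statements in (a) follow. Since $\varepsilon_n\to0$ and the sets are closed, every cluster point lies in $E^S$.

Taking $q=\pi(r)$ in (2.4) shows that $p_{n,t}$ is bounded away from zero on $A$. So is each $p_{n,i}$, since $\varepsilon_n\to0$. Now (2.1) and the Cauchy–Schwarz inequality give (b).

Under the hypothesis of (c), some cluster point $p\in E^S$ has $I(p\|r)\le D$. Hence $D=I(\pi(r)\|r)$, and (2.4) gives $I(\pi(r)\|p_{n,t})\to0$. □

Define the convex cones

$$
C_i=\{\theta\,q|_B:\ \theta\ge0,\ q\in E_i^S\}\subset\mathbb R^B .
$$

The next proof plays an $O(\sqrt n)$ bound against square-summable steps, an idea of Boyle and Dykstra (1986). On $B$ the vectors $h_{n,i}$ need not obey such a bound, so we first remove their large parts.

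**Theorem 2.1.** *Suppose there is a vector $w\in\bigcap_iC_i$, possibly zero, such that every cone $C_i+\mathbb Rw$ is finitely generated. Then $p_{n,i}\to\pi(r)$ for every $i$. In particular, this holds in each of the following cases:*

(i) *$|B|\le1$;*

(ii) *every $C_i$ is finitely generated;*

(iii) *the relative interiors of the $C_i$ have a common point;*

(iv) *$|B|=2$, and the $C_i$ are all closed or have a nonzero common vector.*

**Proof.** Let $g_{n,i}=h_{n,i}|_B$. By (2.3) and Lemma 2.1, for each fixed $c\in C_i$,

$$
\langle g_{n,i},c\rangle\ge-O(\sqrt n).\tag{2.6}
$$

By (2.2), $\sum_i g_{n,i}\le-\ln r$ on $B$. Since $w\ge0$,

$$
\langle g_{n,i},-w\rangle\ge\sum_{j\ne i}\langle g_{n,j},w\rangle-O(1)\ge-O(\sqrt n).
$$

Thus (2.6) holds for each fixed $c\in C_i+\mathbb Rw$.

Choose finitely many generators of each of these cones, and consider the following finite system in $z_1,\dots,z_t\in\mathbb R^B$:

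$$
\sum_i z_i\le0,\qquad \langle z_i,c\rangle\ge0\quad\text{for each generator $c$ of }C_i+\mathbb Rw .
$$

The tuple $(g_{n,1},\dots,g_{n,t})$ violates it by $O(\sqrt n)$. By Theorem 1.2 there is a solution $(z_{n,1},\dots,z_{n,t})$ within $O(\sqrt n)$ of that tuple. Extend each $z_{n,i}$ by zero on $A$. Then $h_{n,i}-z_{n,i}=O(\sqrt n)$ on all of $S$, and $\langle z_{n,i},p_{n,i}\rangle\ge0$. Therefore

$$
\begin{aligned}
D_n&\ge\sum_i\langle h_{n,i}-z_{n,i},p_{n,i}\rangle\\
&\ge\Bigl\langle\sum_i(h_{n,i}-z_{n,i}),p_{n,t}\Bigr\rangle-O(\sqrt n\,\varepsilon_n)\\
&\ge I(p_{n,t}\|r)-O(\sqrt n\,\varepsilon_n).
\end{aligned}
$$

As $\sum\varepsilon_n^2<\infty$, we have $\liminf\sqrt n\,\varepsilon_n=0$, and Lemma 2.1(c) applies.

In (i) and (ii), take $w=0$. In (iii), a common relative interior point $w$ makes each $C_i+\mathbb Rw$ a subspace. For (iv), closed convex cones in the plane are finitely generated, and if $w\ne0$ then $C_i+\mathbb Rw$ is a line, a closed half-plane or the plane. □

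Case (ii) does not require polyhedral sets. Suppose that, for each $k\in B$, some member of $E_i^S$ charges $k$ and no other cell of $B$. Then $C_i$ is the nonnegative orthant, whatever the shape of $E_i$. Such sets may be combined freely with polyhedra.

**Theorem 2.2.** *If $K\le3$, or if $K=4$ and $t=2$, then $p_{n,i}\to\pi(r)$ for every $i$.*

**Proof.** If $E^S$ is a single point, use Lemma 2.1(a). Otherwise $|A|\ge2$. By Theorem 2.1, only the following case remains:

$$
t=2,\qquad |A|=|B|=2,\qquad C_1\cap C_2=\{0\}.
$$

Suppose that the conclusion fails. Index the steps by $m=2(n-1)+i$, so that $h_m+h_{m-1}=\ln(p_m/r)$. Two distinct members of $E^S$ span $\mathbb R^A$, so (2.4) shows that $h_m$ is bounded on $A$. Put

$$
\Gamma_m=-\sum_{k\in B}h_m(k)p_m(k)=\sum_{k\in A}h_m(k)p_m(k)-\sigma_m .
$$

The distance from $p_m$ to $E^S$ tends to zero. The second expression therefore gives $\Gamma_m+\Gamma_{m-1}=I(p_m\|r)-D+o(1)$. By (2.3), Lemma 2.1(b) and Lemma 2.1(c), respectively, there is a $\delta>0$ such that, for large $m$,

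$$
\Gamma_m\ge-o(1),\qquad \Gamma_{m+2}-\Gamma_m=o(1),\qquad \Gamma_m+\Gamma_{m-1}\ge\delta.\tag{2.7}
$$

Each $C_i$ contains a strictly positive vector, and their directions form disjoint intervals. We may thus label $B=\{1,2\}$ and choose a strictly positive $w\in\mathbb R^B$ so that $C_i$ lies in the cone generated by $w$ and the unit vector $e_i$. At a step $m$ that projects onto $E_i$, write

$$
p_m|_B=\alpha_mw+\alpha_m'e_i,\qquad\alpha_m>0,\quad\alpha_m'\ge0 .
$$

Both coefficients tend to zero.

Choose strictly positive $c\in C_i$ and $c'\in C_{3-i}$, scaled so that $c-c'$ is a positive multiple of $e_i$. With inner products taken over $B$, (2.3) gives

$$
\langle h_m,c\rangle\ge-O(1),\qquad \langle h_m,c'\rangle\le O(1)-\langle h_{m-1},c'\rangle\le O(1).
$$

Hence $h_m(i)\ge-O(1)$. Put $W_m=-\langle h_m,w\rangle$. This bound and the inequality $p_m|_B\ge\alpha_mw$ give

$$
\Gamma_m\le\alpha_mW_m+o(1),\qquad \alpha_m(W_m+W_{m-1})=-\alpha_m\langle\ln(p_m/r),w\rangle\le o(1).\tag{2.8}
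$$

By (2.7), infinitely many $m$ have $\Gamma_m\ge\delta/2$. For large such $m$, (2.8) gives $\alpha_mW_m\ge\delta/3$ and $\alpha_mW_{m-1}\le-\delta/4$. Consequently

$$
-o(1)\le\Gamma_{m-1}\le-\frac\delta4\,\frac{\alpha_{m-1}}{\alpha_m}+o(1).
$$

Along these indices, $\Gamma_{m-1}\to0$ and $\alpha_{m-1}/\alpha_m\to0$. By (2.7), $\Gamma_m\ge\delta-o(1)$, and so $\Gamma_{m+2}\ge\delta/2$. The indices therefore include all large $m$ of one parity. By symmetry, suppose it is odd.

For these $m$,

$$
p_m(1)\ge\alpha_mw(1),\qquad p_{m-1}(1)=\alpha_{m-1}w(1),\qquad p_m(2)=\alpha_mw(2).
$$

Write $I_m=I(p_m\|p_{m-1})\ge\sum_k(\sqrt{p_m}-\sqrt{p_{m-1}})^2$. Cell 1 gives $\alpha_m=O(I_m)$, and cell 2 then gives $p_{m-1}(2)=O(I_m)$. Thus

$$
W_m-W_{m-2}=\sum_{k\in B}w(k)\ln\frac{p_{m-1}(k)}{p_m(k)}\le\frac{p_{m-1}(1)+p_{m-1}(2)}{\alpha_m}\le O(I_m)\,W_m .
$$

Since $\sum I_m<\infty$, the positive numbers $W_m$ are bounded along odd $m$. This contradicts $W_m\ge\delta/(3\alpha_m)\to\infty$. □

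All restrictions can be removed by letting the corrections shrink together. A search along the line through the starting point is a familiar device in smooth optimization [see Narkiss and Zibulevsky (2005)].

**Modified algorithm.** After cycle $n$, choose $\theta_n\in[\frac12,1]$ to maximize the concave function

$$
\psi_n(\theta)=\theta D_n-\ln\sum_k p_{n,t}^{\theta}\,r^{1-\theta}.
$$

Run cycle $n+1$ from $p_{n+1,0}=p_{n,t}^{\theta_n}r^{1-\theta_n}$, with $\theta_nh_{n,i}$ in place of $h_{n,i}$.

**Theorem 2.3.** *For all $K$ and $t$, the iterates of the modified algorithm converge to $\pi(r)$.*

**Proof.** The statements about supports and (2.2)–(2.4) remain valid. We have $I(p\|s)\ge-\ln\sum_k s$, so the argument for (2.5) gives

$$
D_{n+1}\ge\psi_n(\theta_n)+\sum_{i\ge2}I(p_{n+1,i}\|p_{n+1,i-1}).
$$

Since $\psi_n(\theta_n)\ge\psi_n(1)=D_n$, we get $D_n\uparrow D\le I(\pi(r)\|r)$, and the last sum tends to zero. Any cluster point $p$ of $p_{n,t}$ therefore lies in $E^S$. Passing to the limit in $\psi_n(\theta)\le D_{n+1}$ gives

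$$
D\ge\frac1{\theta-1}\ln\sum_k p^\theta r^{1-\theta}\qquad(\tfrac12\le\theta<1).
$$

Letting $\theta\uparrow1$ gives $D\ge I(p\|r)\ge I(\pi(r)\|r)$. Now apply (2.4) with $q=\pi(r)$. □

## 3. Example

**Theorem 3.1.** *Let $K=5$ and $r=(1,11,3,3,2)/20$. There are closed convex sets $E_1,E_2$ of distributions such that*

$$
\pi(r)=(0,0,\tfrac38,\tfrac38,\tfrac14),
$$

*while the iterates of Dykstra's algorithm are strictly positive and converge to $(0,0,\frac13,\frac13,\frac13)$.*

We prescribe the iterates and then build the sets around them, a strategy used for other algorithms by Bolte and Pauwels (2022). The pair of iterates stays constant over blocks of cycles. Such stalling is known for Euclidean projections [Bauschke, Burachik, Herman and Kaya (2020)].

The aim is to keep $\langle h_{n,2},p_{n,2}-p\rangle$ near a negative constant although $p_{n,2}\to p$. This constant is supplied alternately by cells 1 and 2 and by the difference between cells 3 and 4. While one source is in use, the part of $h_{n,2}$ belonging to the other is enlarged.

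**Proof.** For $x\in\mathbb R^4$, put $c=(1-x_1-x_2)/3$ and

$$
p[x]=(x_1,\ x_2,\ c+x_3+x_4,\ c-x_3+x_4,\ c-2x_4).
$$

For $h\in\mathbb R^5$, put $\bar h=(h(3)+h(4)+h(5))/3$ and

$$
\hat h=\bigl(h(1)-\bar h,\ h(2)-\bar h,\ h(3)-h(4),\ h(3)+h(4)-2h(5)\bigr).
$$

Then $\langle h,p[x]-p[x']\rangle=\hat h\cdot(x-x')$. Let $\Phi(x)=\widehat{\ln p[x]}$. For small $x$ with $x_1,x_2>0$,

$$
\Phi(x)=\bigl(\ln x_1+O(1),\ \ln x_2+O(1),\ (6+O(|x|))x_3,\ O(x_3^2+|x_4|)\bigr).\tag{3.1}
$$

We shall define $Q(n),P(n)\in\mathbb R^4$ and show that $p_{n,1}=p[Q(n)]$ and $p_{n,2}=p[P(n)]$. By (2.1), the corresponding vectors $\hat h_{n,2}$ and $\hat h_{n,1}$ are

$$
H(n)=\sum_{m\le n}\bigl[\Phi(P(m))-\Phi(Q(m))\bigr],\qquad G(n)=\Phi(Q(n))-\widehat{\ln r}-H(n-1).
$$

*Step 1: The sequences.* Put

$$
T_j=2^{j^2},\qquad \eta_j=(-1)^j,\qquad a_j=e^{-T_j},\qquad \beta_j=2^{-j}T_{j+1}^{-5},
$$

$$
N_j=T_{j+1}^5/T_j^5-1,\qquad \Lambda_j=(1-2\cdot4^{-j})T_j^5,\qquad L_j=(\Lambda_{j+1}-\Lambda_j)/N_j .
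$$

Fix a large integer $J$. After one initial cycle come a long block and a short block of index $j$, for $j=J,J+1,\dots$ in turn, as in Table 1.

**Table 1.** *The prescribed iterates*

| Block | Cycles | $Q(n)$ | $P(n)$ |
|---|---|---|---|
| initial | $1$ | $Q_0=(e^{-\Lambda_J},\ \frac14,\ 0,\ \frac1{12})$ | $P'_{J-1}=(\beta_{J-1},\ e^{-T_J^5},\ \eta_J/T_{J-1},\ \frac1{15})$ |
| long $j$ | $T_j^3$ | $Q_j=a_j\,(a_j,\ 1,\ -\eta_jT_j^4,\ -v_j)$ | $P_j=(b_j,\ (1-4^{-j})b_j,\ \eta_jT_j^{-2},\ 0)$ |
| short $j$ | $N_j$ | $Q_j'=(e^{-L_j},\ a_j^2,\ 0,\ -a_j^2v_j')$ | $P_j'=(\beta_j,\ e^{-T_j^5},\ -\eta_ju_j,\ 0)$ |

The parameters will be chosen in the ranges

$$
4^{-j}T_j^5b_j\in[10^{-3},1],\qquad T_ju_j\in[10^{-3},1],\qquad v_j,v_j'\in[0,T_j^6].\tag{3.2}
$$

From here on, implied constants are absolute. The symbol $o(1)$ refers to $J\to\infty$, uniformly in the block indices and in parameters satisfying (3.2). Note that $T_{j+1}/T_j=2^{2j+1}$, that every fixed power of $2^j$ is $o(T_j)$, and that $L_j=(1+o(1))T_j^5$. All the distributions in the table are strictly positive. By (3.1),

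$$
\begin{aligned}
\Phi(Q_j)&=\bigl(O(T_j),\ O(T_j),\ O(T_j^{-4}),\ O(T_j^{-4})\bigr),\\
\Phi(P_j)&=\bigl(O(j^2),\ O(j^2),\ (6+o(1))\eta_jT_j^{-2},\ O(T_j^{-4})\bigr),\\
\Phi(Q_j')&=\bigl(-L_j+O(1),\ O(T_j),\ 0,\ O(T_j^{-4})\bigr),\\
\Phi(P_j')&=\bigl(O(j^2),\ -T_j^5+O(1),\ O(T_j^{-1}),\ O(T_j^{-2})\bigr).
\end{aligned}\tag{3.3}
$$

Direct calculation gives

$$
H(1)=\bigl(\Lambda_J+O(J^2),\ -T_J^5+O(1),\ o(1),\ -2\ln2+o(1)\bigr).
$$

Let $U_j$ be the value of $H$ just before long block $j$, and $U_j'$ its value at the end of that block. Then $H$ moves along the segment $[U_j,U_j']$ in long block $j$, and along $[U_j',U_{j+1}]$ in short block $j$. Summing (3.3) shows that both $U_j$ and $U_j'$ have the form

$$
\bigl(\Lambda_j+O(T_j^4),\ -T_j^5+O(T_j^4),\ y,\ -2\ln2+o(1)\bigr),\tag{3.4}
$$

where $y=O(T_{j-1})$ for $U_j$ and $y=(6+o(1))\eta_jT_j$ for $U_j'$.

The fourth coordinate of $\widehat{\ln r}$ is $2\ln(3/2)$. Hence, in either block of index $j$, the coordinates of $G(n)$ satisfy

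$$
|G_1|\le3G_2,\qquad \tfrac12T_j^5\le G_2\le2T_{j+1}^5,\qquad G_3=O(T_j),\qquad G_4=\gamma+o(1),\tag{3.5}
$$

where $\gamma=2\ln(4/3)>0$. At any given cycle, these estimates use (3.2) only for the blocks reached so far.

*Step 2: The parameters.* We choose $b_J,v_J,u_J,v_J',b_{J+1},\dots$, in this order, so that

$$
U_j\cdot P_j=U_j\cdot P_{j-1}',\qquad U_j'\cdot P_j'=U_j'\cdot P_j,\tag{3.6}
$$

and

$$
G(n)\cdot Q(n)=
\begin{cases}
-a_j&\text{at the last cycle of long block }j,\\
-a_j^2&\text{at the last cycle of short block }j.
\end{cases}\tag{3.7}
$$

Let $\ell(n)=H(n)\cdot P(n)$ and $\delta=(2\ln2)/15$. Then $\ell(1)=-\delta+o(1)$. As long as (3.6) has been arranged,

$$
\ell(n)-\ell(n-1)=[\Phi(P(n))-\Phi(Q(n))]\cdot P(n).
$$

By (3.3), the total change is $O(4^j/T_j)$ in long block $j$. In short block $j$ it is $O(N_jT_j^5\beta_j+N_jT_j^{-2})=O(2^{-j})$. Thus, as far as the construction has proceeded,

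$$
\ell(n)=-\delta+o(1).\tag{3.8}
$$

The equations (3.6) are linear in $b_j$ and $u_j$, respectively, with coefficients fixed by earlier choices. By (3.4) and (3.8) they read

$$
(1+o(1))\,4^{-j}T_j^5b_j=\delta+o(1),\qquad (6+o(1))\,T_ju_j=\delta+o(1).
$$

Since $\delta=0.092\ldots$, their solutions satisfy (3.2).

At the last cycles of the long and short blocks, respectively,

$$
\begin{aligned}
G(n)\cdot Q_j/a_j&=(7+o(1))T_j^5-(\gamma+o(1))v_j,\\
G(n)\cdot Q_j'/a_j^2&=(1+o(1))T_{j+1}^5-(\gamma+o(1))v_j' .
\end{aligned}
$$

Each left side is continuous in the parameter being chosen. It is positive when that parameter is $0$, and less than $-1$ when it is $T_j^6$. The intermediate value theorem gives (3.7), with

$$
v_j=O(T_j^5),\qquad v_j'=O(T_{j+1}^5).\tag{3.9}
$$

The sequences are now defined. Put $x^*=(0,0,0,\frac1{24})$, and let

$$
\mathcal P=\{P(n):n\ge1\}\cup\{x^*\},\qquad \mathcal Q=\{Q(n):n\ge1\}\cup\{x^*\}.
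$$

*Step 3: $P(n)$ minimizes $H(n)\cdot x$ over $x\in\mathcal P$.* By linearity along each segment, it suffices to show that, at $U=U_j$ and at $U=U_j'$, the two points tied in (3.6) are minimizers. Their common value is $-\delta+o(1)$. The value $U\cdot x^*=-(2\ln2)/24+o(1)$ is larger. We show that every other point has value at least $-o(1)$.

For points occurring after the tied pair, (3.4) gives

$$
U\cdot P_i=O(4^iT_j^5/T_i^5+T_j/T_i^2)=o(1),\qquad U\cdot P_i'=O(\beta_iT_j^5+|y|/T_i)=o(1).
$$

Here $i>j$ in the first estimate. In the second, $i\ge j$ and $y=O(T_{i-1})$.

For $J\le i<j$, we have $4^{-i}-2\cdot4^{-j}\ge4^{-i}/2$. Therefore

$$
\begin{aligned}
U\cdot P_i&=b_iT_j^5\bigl[4^{-i}-2\cdot4^{-j}+O(T_j^{-1})\bigr]+O(T_j/T_i^2)\\
&\ge10^{-4}(T_j/T_i)^5-O(T_j/T_i)>0 .
\end{aligned}
$$

It remains to consider $P_i'$ with $J-1\le i<j$. The fourth coordinate contributes $O(1)$ to $U\cdot P_i'$, and the first two together contribute at least

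$$
\tfrac12\beta_iT_j^5=2^{-i-1}(T_j/T_{i+1})^5 .
$$

If $i\le j-2$, the third contributes $O(4^iT_j/T_{i+1})$. The total is positive because $(T_j/T_{i+1})^4\ge2^{8i}$. If $i=j-1$, the point is tied unless $U=U_j'$. In that case both third coordinates have sign $\eta_j$, and their product is at least $10^{-3}T_j/T_{j-1}$. The total is again positive.

*Step 4: $Q(n)$ minimizes $G(n)\cdot x$ over $x\in\mathcal Q$.* We have $G(n+1)-G(n)=\Phi(Q(n+1))-\Phi(P(n))$. By (3.3), this difference equals

$$
\begin{aligned}
&\bigl(O(T_j^5),\ O(T_j),\ -(6+o(1))\eta_jT_j^{-2},\ O(T_j^{-4})\bigr)&&\text{for $n$ in long block }j,\\
&\bigl(O(T_j^5),\ (1+o(1))T_j^5,\ O(T_j^{-1}),\ O(T_j^{-2})\bigr)&&\text{for $n$ in short block }j.
\end{aligned}\tag{3.10}
$$

Both estimates include the last cycle of the block.

Let $f(n)=G(n)\cdot Q_j/a_j$. By (3.9) and (3.10), the increment $f(n+1)-f(n)$ is $(6+o(1))T_j^2$ in long block $j$ and $(1+o(1))T_j^5$ in short block $j$. By (3.7), $f\le-1$ throughout long block $j$ and $f>0$ throughout short block $j$. In blocks of index $i>j$, (3.5) gives

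$$
f(n)\ge\tfrac14T_i^5-O(T_j^4T_i)>0 .
$$

Next let $g(n)=G(n)\cdot Q_j'/a_j^2$. Its increment is $(1+o(1))T_j^5$ in short block $j$, is $O(T_{j+1})$ in long block $j+1$, and is positive in short block $j+1$. By (3.7), $g\le-1$ throughout short block $j$. In both blocks of index $j+1$,

$$
g(n)\ge\tfrac12T_j^5-O(T_{j+1}^4)>0 .
$$

In blocks of index $i\ge j+2$, (3.5) gives $g(n)\ge\frac14T_i^5-O(T_{j+1}^5)>0$.

Now let $n\ge2$ lie in a block of index $j$, and let $a\in\{a_j,a_j^2\}$ be the second coordinate of $Q(n)$. We have shown that $G(n)\cdot Q(n)\le-a$, and that the points of all earlier long and short blocks have positive values. By (3.5), so do $Q_0$ and $x^*$. Every point of a later block has norm $O(ae^{-T_j/2})$, while $|G(n)|=O(T_j^6)$. Its value therefore exceeds $-a$.

For $n=1$, we have $p[Q_0]-p[0]=(0,\frac14,0,0,-\frac14)+O(e^{-\Lambda_J})$, so

$$
G(1)\cdot Q_0=\tfrac14\ln(6/11)+o(1)<0 .
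$$

The fourth coordinate of $G(1)$ is $2\ln(8/3)+o(1)$, so $G(1)\cdot x^*>0$. Every other point of $\mathcal Q$ has value $o(1)$, because $|G(1)|=O(T_J^5)$. This completes Step 4.

*Step 5: The sets.* Fix $J$ large enough for all the preceding inequalities. Let $E_1$ and $E_2$ be the closed convex hulls of $\{p[x]:x\in\mathcal Q\}$ and $\{p[x]:x\in\mathcal P\}$. The inequalities of Steps 3 and 4 extend to these hulls. By Theorem 1.1 and induction, Dykstra's iterates are exactly $p[Q(n)]$ and $p[P(n)]$. They converge to $p[0]=(0,0,\frac13,\frac13,\frac13)$.

Every $q\in E_1$ has $2q(1)\le q(2)$, and every $q\in E_2$ has $q(2)\le q(1)$. Hence all members of $E$ are supported in $\{3,4,5\}$. The distribution $p[x^*]=(0,0,\frac38,\frac38,\frac14)$ belongs to $E$ and is $r$ conditioned on $\{3,4,5\}$. It is therefore $\pi(r)$. □

The example has $B=\{1,2\}$. It extends to every $K\ge5$ and $t\ge2$ by adding cells where $r$ is zero and adding sets equal to the whole simplex.

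It also locates the error in Winkler's proof, which interchanges two limits in passing from his (2.3) to his (2.4). If $p_{n_j,i}\to p$, the left side of his (2.4) is, in our notation,

$$
\lim_{k}\lim_{j}\langle h_{n_j,i}-h_{n_k,i},\,p_{n_j,i}\rangle=\lim_k\langle h_{n_k,i},\,p_{n_k,i}-p\rangle .
$$

He asserts that this is zero. For $i=2$ in the example it equals $\lim_n\ell(n)$, which is negative by (3.8). His numerical illustration has polyhedral constraints and is covered by Theorem 2.1(ii).
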